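\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.54cm]{geometry}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\opn}{\textnormal{op}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Nsep}{N_{\textnormal{sep}}}
\newcommand{\Nad}{N_{\textnormal{ad}}}
\newcommand{\Nna}{N_{\textnormal{na}}}
\newcommand{\Nun}{N_{\textnormal{unif}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\title{On the Limits of Adaptivity in Testing\\ Spectra and Equivalence of Quantum States}
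\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seyfried, Sen and Tomamichel showed that adaptive single-copy measurements can be quadratically more efficient than non-adaptive ones for equivalence testing in fidelity. We prove that no larger advantage is possible, either for equivalence testing in any unitarily invariant distance or for any task that depends only on the spectrum of a state. Every spectral task that can be solved with $N$ adaptive measurements can be solved with $O(N^2)$ repetitions of one fixed measurement. Every adaptive equivalence tester that uses $N$ copies in dimension $d$ can be replaced by the non-adaptive $\ell_2$-tester with $O(N^2/\sqrt d)$ copies. The constants are universal, the exponent $2$ is optimal, and both statements extend from adaptive to all separable measurements.

These results follow from a lower bound that applies to every such problem: if the cases to be distinguished come within $\delta$ of each other in operator norm, then $\Omega(\sqrt d/\delta)$ copies are necessary. This is attained for all $d$ and $\delta$. The previous bound of comparable generality was $\Omega(\sqrt d)$. Independence testing behaves differently. There we give a problem, invariant under local unitaries, for which removing adaptivity raises the cost from $N$ to $\Omega(N^{7/3})$.
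\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

This paper determines how many copies adaptivity can save in two families of quantum testing problems. A problem consists of two non-empty disjoint sets $\cP$ and $\cF$ of inputs. A tester must accept every input in $\cP$ and reject every input in $\cF$, each with probability at least $2/3$.

In a \emph{spectral problem}, the input is a state $\rho\in\mathbb{C}^{d\times d}$, and both sets are closed under $\rho\mapsto U\rho U^\dagger$ for all unitaries $U$. Examples are testing purity, mixedness or rank, and deciding whether an entropy is large or small. In an \emph{equivalence problem}, the input is a pair of unknown states, and we must decide whether
\begin{align}
\rho=\sigma\quad\text{or}\quad(\rho,\sigma)\in\cF,
\end{align}
where $\cF$ is closed under conjugating both states by the same unitary. Typically $\cF=\{(\rho,\sigma):L(\rho,\sigma)\geq\eps\}$, where $L$ is the trace distance, the infidelity, the relative entropy, or any other unitarily invariant distance measure.

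We compare four kinds of single-copy measurement. The most restrictive applies the \emph{uniform POVM} $\{d\proj{v}\,\mathrm{d}v\}$ to every copy, as in classical shadows. A \emph{non-adaptive} protocol may use any POVMs, chosen together and possibly at random before any outcome is seen. An \emph{adaptive} protocol chooses each POVM after seeing the earlier outcomes. Finally, a \emph{separable} protocol is any measurement whose effects are sums of tensor products of positive operators on the individual copies. This includes protocols that measure copies weakly and return to them many times. The sample complexities of a problem in these models satisfy
\begin{align}
\Nsep\leq\Nad\leq\Nna\leq\Nun .
\end{align}
For equivalence problems we count the copies of each state.

The role of adaptivity has been worked out for a number of individual problems. It gives no advantage for mixedness or equivalence testing in trace distance, where $\Theta(d^{3/2}/\eps^2)$ copies are needed either way \cite{BCL20,CLO22,CHLL22}. It does help for tomography in fidelity \cite{MRD13,CHLLS23}. Seyfried, Sen and Tomamichel \cite{SST26} showed that it also helps for equivalence testing in fidelity: $\widetilde O(d^{9/4}/\eps)$ adaptive measurements suffice, while non-adaptive testers need $\widetilde\Omega(1/\eps^2)$ copies already for qubits. A non-adaptive lower bound of order $d^{3/2}/\eps^2$ has since been reported in \cite{Sen26}. Among spectral tasks, Liu \cite{Liu26} proved that estimating $\tr[\rho^t]$ to small constant error takes $\Theta(d^{h/(h+1)})$ adaptive measurements, where $h=\lceil\log_2t\rceil$, and $\Theta(d^{1-1/t})$ non-adaptive ones.

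These separations have different causes. In one, the protocol locates the small eigenvalues before examining them. In the other, it repeatedly filters the state into smaller subspaces. Such mechanisms could conceivably be combined to give much larger savings, which leads to our main question:
\begin{center}
\emph{What is the largest advantage that adaptivity can give\\ in a spectral problem or an equivalence problem?}
\end{center}
The corresponding question for dense graphs has a well-known answer. Goldreich and Trevisan \cite{GT03} used invariance under relabelling of the vertices to replace every tester by a canonical non-adaptive one at quadratic cost, and this is essentially optimal \cite{GW21}. We show that unitary invariance has the same consequence for quantum states.

The obstacle is that we need a lower bound for adaptive protocols which holds for every problem and keeps track of the precision. The $\Omega(\sqrt d)$ bound for purity testing \cite{CCHL21,AB26} holds for all non-trivial spectral problems, even for PPT measurements, by a result of Akresh, Beckey and Leditzky \cite{ABL26}. It does not grow as the two cases approach each other, and combining it with tomography to trace distance $O(1/\Nad)$ gives only $\Nna=O(d^3\Nad^2)=O(\Nad^8)$. Bounds that do grow with the precision are known for particular tasks, such as mixedness testing \cite{CHLL22} and purity estimation \cite{GHYZ24,LW26,LLT26}, and use ensembles designed for those tasks. Our lower bound holds for every state and every perturbation of it.

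\subsection{Our Results}

All implicit constants in this paper are universal. We begin with spectral problems. Up to squaring, their sample complexity in all four models is determined by a single geometric quantity, the \emph{gap} between the two cases in operator norm.

\begin{restatable}[Spectral Problems]{theorem}{thmspectral}\label{thm:spectral}
Let $(\cP,\cF)$ be a spectral problem in dimension $d$ with gap $\delta:=\inf\{\|\rho-\sigma\|_\opn:\rho\in\cP,\ \sigma\in\cF\}$. Then
\begin{align*}
\frac{\sqrt d}{48\,\delta}\leq\Nsep\leq\Nun\leq O\left(\frac{d}{\delta^2}\right).
\end{align*}
In particular, $\Nun=O(\Nsep^2)$.
\end{restatable}

Here and below, $\delta=0$ means that no finite number of copies suffices. The quadratic bound is not limited to decision problems, because the entire output distribution of a protocol can be reproduced.

\begin{restatable}[Canonical Algorithm]{theorem}{thmcanonical}\label{thm:canonical}
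Consider a separable protocol on $N$ copies with an arbitrary set of outputs. Let $P_\rho$ be its output distribution on $U\rho U^\dagger$, averaged over a Haar-random $U$. For every $M$ there is a classical processing of $M$ outcomes of the uniform POVM whose output distribution is, for every $\rho$, within total variation distance $O(N/\sqrt M)$ of $P_\rho$.
\end{restatable}

Thus, whenever the set of correct answers depends only on the spectrum, $O(N^2)$ outcomes of the uniform POVM match the worst-case success probability of the protocol up to $0.01$. The data can be collected before the task is known.

We next turn to equivalence testing. The testers of \cite{SST26} are built from a non-adaptive subroutine that tests equivalence in $\ell_2$-distance. We show that a single call to this subroutine is within a square of optimal for every unitarily invariant distance.

\begin{restatable}[Equivalence Testing]{theorem}{thmequiv}\label{thm:equiv}
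Consider an equivalence problem in dimension $d$ with gap $\delta:=\inf\{\|\rho-\sigma\|_\opn:(\rho,\sigma)\in\cF\}$. Then
\begin{align*}
\frac{\sqrt d}{138\,\delta}\leq\Nsep\leq\Nna\leq O\left(\frac{\sqrt d}{\delta^2}\right),
\end{align*}
so that $\Nna=O(\Nsep^2/\sqrt d)$. Moreover, $O(\Nsep^2)$ outcomes of the uniform POVM suffice to learn any state $\rho$, in the sense of finding a state $\hat\rho$ with $(\rho,\hat\rho)\notin\cF$ with probability at least $2/3$.
\end{restatable}

The last statement says that non-adaptive learning costs at most the square of adaptive testing. This is attained at small constant trace distance, where testing takes $\Theta(d^{3/2})$ copies and learning takes $\Theta(d^3)$ \cite{CHLL22,CHLLS23}. Our lower bounds and the exponent $2$ for testing are also attained.

\begin{restatable}[Optimality]{theorem}{thmoptimal}\label{thm:optimal}
Both statements below hold for spectral problems and for equivalence problems.
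\begin{enumerate}
\item[(i)] For every $d\geq2$ and $\delta\in(0,1/2]$, there is a problem with gap $\delta$ and $\Nad=O(\sqrt d/\delta)$.
\item[(ii)] For $d=3$ and every $\delta\in(0,1/6]$, there is a problem with gap $\delta$, $\Nad=O(1/\delta)$ and $\Nna=\Omega(1/\delta^2)$.
\end{enumerate}
\end{restatable}

The spectral problem in (i) is purity testing. Deciding whether a state is pure or has largest eigenvalue at most $1-\eps$ therefore takes $\Theta(\sqrt d/\eps)$ adaptive measurements. Part (ii) is a variant of the qubit example of \cite{SST26} without logarithmic factors.

Finally, we consider independence testing, where $\cP$ is the set of all product states $\rho_A\otimes\rho_C$. The natural symmetry is now invariance under local unitaries, and it is too weak to give a quadratic bound.

\begin{restatable}[Independence Testing]{theorem}{thmindep}\label{thm:indep}
For every even $d$ and every $\eps\in(0,1/6]$, there is a set $\cF$ of states on $\mathbb{C}^3\otimes\mathbb{C}^d$, closed under local unitaries, such that distinguishing product states from $\cF$ has
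\begin{align*}
\Nad=O\left(d^3+\frac1\eps\right)\quad\text{and}\quad\Nna=\Omega\left(\frac{d}{\eps^2}\right).
\end{align*}
For $\eps=d^{-3}$, this gives $\Nad=O(d^3)$ and $\Nna=\Omega(d^7)$.
\end{restatable}

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Separable & Non-adaptive & Exponent of the advantage\\
\hline
Spectral problems & $\Omega(\sqrt d/\delta)$ & $O(d/\delta^2)$ & exactly $2$\\
\hline
Equivalence testing & $\Omega(\sqrt d/\delta)$ & $O(\sqrt d/\delta^2)$ & exactly $2$\\
\hline
Independence testing & -- & -- & at least $7/3$\\
\hline
\end{tabular}
\caption{Bounds valid for every problem with gap $\delta$. The last column gives the least $\alpha$ for which $\Nna=O(\Nad^\alpha)$ holds throughout the class. The upper bounds use known algorithms \cite{GKKT20,CLO22}. The lower bounds and the exponents are proved here.}
\end{table}

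\subsection{Discussion}

In both families, the relevant distance for single-copy measurements is the operator norm, whatever distance was used to pose the problem. A protocol with $N$ copies cannot notice a change much smaller than $\sqrt d/N$ in this norm. This is also the accuracy that the uniform POVM reaches with $N^2$ copies, and so the dimension cancels.

Several ingredients of our proof have appeared before. Chen, Huang, Li and Liu \cite{CHLL22} analyze adaptive protocols through a Gaussian pairing identity and a matrix martingale. Liu \cite{Liu26} differentiates the outcome distribution along a path of Gaussian ensembles, and bounds the second moments of traces of outcome matrices divided by their likelihoods. This is the closest predecessor of our argument. Our integration by parts is an instance of the Schwinger--Dyson equations on the unitary group, see for example \cite{CGM09}. We also use the symmetric logarithmic derivative \cite{Hel76}, and the rank-one identity behind the Gill--Massar inequality \cite{GM00}. What is new is a combination of these that needs no series expansion, no lower bound on the eigenvalues, and no ordering of the measurements.

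Our theorems do not cover certification against a general known state, which breaks the symmetry. They also do not cover every invariant problem about a pair of states, see Remark~\ref{rem:pairs}. Since PPT measurements are more general than separable ones, Theorem~\ref{thm:spectral} improves on \cite{ABL26} only for the latter. The following questions remain open.
\begin{itemize}
\item Is the advantage at most quadratic for every invariant problem about pairs of states?
\item What is the right exponent for problems invariant under local unitaries?
\item Does the bound $\Omega(\sqrt d/\delta)$ hold for PPT measurements?
\end{itemize}

\section{Overview of our Results}

We outline the lower bound first, and then explain where it stops applying.

\subsection{Spectral Problems}

We may assume that a tester begins by applying the same Haar-random unitary to all $N$ copies. Its acceptance probability $f(\rho)$ is then unitarily invariant. We show that $f$ is Lipschitz in operator norm with constant $O(N/\sqrt d)$.

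The derivative of $f$ in a direction $\Delta$ is a sum of $N$ terms, in each of which one copy of $\rho$ is replaced by $\Delta$. A single term can be of order $\|\Delta\|_1$, because an adaptive protocol may already have learned the eigenbasis when it reaches that copy. We therefore have to bound the sum as a whole.

Invariance says that an infinitesimal rotation of one copy has the same effect as the opposite rotation of all other copies. A traceless matrix is $1/d$ times a sum of commutators, so each one-copy term can be traded for $1/d$ times a sum of two-copy terms. We express these through random matrices $B_1,\dots,B_N$, where $B_i$ is the rank-one effect observed on copy $i$, divided by its probability. The derivative is then controlled by a random sum over pairs of copies.

The $B_i$ are dependent, and they can be arbitrarily large when $\rho$ has small eigenvalues. Two exact identities make them tractable. Completeness of the measurement gives $\E[B_1\otimes\dots\otimes B_N]=\id$, so we know the mean of every expression that is affine in each $B_i$. The rank-one property gives $B_i\rho B_i=B_i$, which turns squares into affine expressions. Together they show that the sum over pairs has standard deviation $O(N\sqrt d\,\|\Delta\|_\opn)$. Dividing by $d$ gives the Lipschitz constant.

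\subsection{Equivalence Testing}

With two different states, the same argument loses a factor $\sqrt\kappa$, where $\rho\leq\kappa\sigma$ and $\sigma\leq\kappa\rho$. In general $\kappa$ is infinite. However, if we move each state a fraction $s$ of the way towards the other, then $\kappa\leq1/s$. The loss $s^{-1/2}$ is integrable, and at $s=1/2$ the two states coincide. A tester that rejects a close pair must therefore also reject two copies of its midpoint.

\subsection{Separations}

Our separations hide the relevant information in an eigenvector $w$ of a qutrit that has weight $\eps$. An adaptive protocol finds $w$ and isolates it with $O(1/\eps)$ copies. A non-adaptive protocol sees it against the background of the large eigenvalues, and needs $\Omega(1/\eps^2)$ copies. For independence testing, we let the outcome $w$ flip the mean of a hidden $d$-dimensional observable on the second system. The adaptive protocol pays an additive cost to learn this observable, whereas the non-adaptive protocol loses a multiplicative factor $d$.

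\section{Preliminaries}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\opn$ for the trace, Hilbert--Schmidt and operator norms, and $[X,Y]=XY-YX$. Inequalities between Hermitian matrices refer to the semidefinite order.

\begin{definition}[Separable test]
An operator on $(\mathbb{C}^d)^{\otimes n}$ is separable if it is a finite sum of operators $A_1\otimes\dots\otimes A_n$ with all $A_i\geq0$. A separable test is an operator $T$ such that $T$ and $\id-T$ are both separable. It is invariant if it commutes with $U^{\otimes n}$ for every unitary $U$.
\end{definition}

In a separable protocol, the effect of every set of outputs is a separable test. The separable operators form a closed convex cone, so this includes adaptive protocols with internal randomness and continuous outcomes. It also includes protocols that choose adaptively which of two states to measure next. For the same reason, the \emph{twirl} $\E_U[(U^\dagger)^{\otimes n}TU^{\otimes n}]$ of a separable test is an invariant separable test. If $T$ solves a spectral or equivalence problem, so does its twirl.

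\begin{fact}\label{fact:eigenvector}
Let $X,X'$ be Hermitian, and let $u,v$ be unit eigenvectors for their largest eigenvalues. If the largest eigenvalue $\lambda$ of $X$ exceeds the others by at least $g>0$, then $1-|\langle u|v\rangle|^2\leq4\|X-X'\|_\opn^2/g^2$. The same holds for smallest eigenvalues.
\end{fact}

\begin{proof}
By Weyl's inequality, $g\sqrt{1-|\langle u|v\rangle|^2}\leq\|(X-\lambda)v\|\leq2\|X-X'\|_\opn$.
\end{proof}

\subsection{Subroutines}

We use three known non-adaptive algorithms.

\begin{lemma}[Uniform POVM \cite{GKKT20,HKP20}]\label{lem:uniform}
Let $v_1,\dots,v_M$ be outcomes of the uniform POVM on $\rho$, and let $G:=\frac1M\sum_k((d+1)\proj{v_k}-\id)$. Then $\E[G]=\rho$, and $\operatorname{Var}(\tr[OG])\leq3\|O\|_2^2/M$ for every Hermitian $O$. For universal constants $c,c'>0$ and all $\tau\in[0,1]$,
\begin{align}
\Pr[\|G-\rho\|_\opn\geq\tau]\leq2e^{cd-c'M\tau^2}.
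\end{align}
\end{lemma}

Let $\hat\rho$ be a state closest to $G$ in operator norm. Then $\|\hat\rho-\rho\|_\opn\leq\min\{1,2\|G-\rho\|_\opn\}$, and integrating the tail bound gives
\begin{align}\label{eq:learn}
\E\|\hat\rho-\rho\|_\opn=O\left(\sqrt{d/M}\right).
\end{align}

\begin{lemma}[{$\ell_2$-tester \cite{CLO22}, see \cite[Sec.~3.1]{SST26}}]\label{lem:ltwo}
For $\delta\in(0,1]$, non-adaptive measurements on $O(\sqrt d/\delta^2)$ copies of two unknown states distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_2\geq\delta$ with probability at least $2/3$.
\end{lemma}

\begin{lemma}[Purity estimation \cite{ALL22,GHYZ24}]\label{lem:purityest}
Non-adaptive measurements on $O(\sqrt d/\eps+1/\eps^2)$ copies estimate $\tr[\rho^2]$ to additive error $\eps$ with probability at least $2/3$.
\end{lemma}

\section{Sensitivity of Separable Tests}

This section proves the inequality behind Theorems~\ref{thm:spectral}--\ref{thm:equiv}. Fix an invariant separable test $T$ on $n$ copies and full-rank states $\rho_1,\dots,\rho_n$. For a complex matrix $X$, let
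\begin{align}
\Phi_i(X):=\tr[T(\rho_1\otimes\dots\otimes\rho_{i-1}\otimes X\otimes\rho_{i+1}\otimes\dots\otimes\rho_n)].
\end{align}
For $i\neq j$, define $\Phi_{ij}(X,Y)$ in the same way, with $X$ in position $i$ and $Y$ in position $j$. Since $0\leq T\leq\id$, we have $|\Phi_i(X)|\leq\|X\|_1$ and $\Phi_i(X^\dagger)=\overline{\Phi_i(X)}$.

\begin{lemma}[Sensitivity]\label{lem:main}
Suppose that $\rho_j\leq\kappa\rho_i$ for all $i,j$. Let $\Delta_1,\dots,\Delta_n$ be traceless Hermitian matrices with $\|\Delta_i\|_\opn\leq\delta$. Then
\begin{align}
\left|\sum_{i=1}^n\Phi_i(\Delta_i)\right|\leq\frac{16\sqrt\kappa\,n\delta}{\sqrt d}.
\end{align}
\end{lemma}

We treat separability and invariance in turn, and then combine them.

\subsection{Using Separability}

Decompose $T$ and $\id-T$ into products, and decompose each factor spectrally. This gives a finite set of labels $x$, positive matrices $A_{x,i}$ of rank one, and bits $t_x\in\{0,1\}$ with
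\begin{align}
\id=\sum_xA_{x,1}\otimes\dots\otimes A_{x,n},\qquad T=\sum_xt_x\,A_{x,1}\otimes\dots\otimes A_{x,n}.
\end{align}
Draw $x$ with probability $\prod_i\tr[A_{x,i}\rho_i]$, which is positive because the states have full rank. Define the random variables
\begin{align}
t:=t_x,\qquad B_i:=\frac{A_{x,i}}{\tr[A_{x,i}\rho_i]},\qquad D_i:=B_i-\id .
\end{align}

\begin{lemma}\label{lem:rules}
The following identities hold.
\begin{enumerate}
\item[(i)] $\tr[B_i\rho_i]=1$ and $B_i\rho_iB_i=B_i$.
\item[(ii)] $\Phi_i(X)=\E[t\tr[B_iX]]$ and $\Phi_{ij}(X,Y)=\E[t\tr[B_iX]\tr[B_jY]]$.
\item[(iii)] If a complex-valued function $\varphi$ of $n$ Hermitian matrices is affine in each argument separately, then $\E[\varphi(B_1,\dots,B_n)]=\varphi(\id,\dots,\id)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition and from $BYB=\tr[BY]B$, which holds whenever $B$ has rank one. The probability of $x$ cancels the denominators of the $B_i$, so
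\begin{align}
\E[t\,B_1\otimes\dots\otimes B_n]=T,\qquad\E[B_1\otimes\dots\otimes B_n]=\id .
\end{align}
The first identity and (i) give (ii). For a set $J$ of positions, pair the second identity with the product of arbitrary matrices $X_i$ for $i\in J$ and $\rho_i$ for $i\notin J$. This gives $\E\prod_{i\in J}\tr[B_iX_i]=\prod_{i\in J}\tr[X_i]$. Every $\varphi$ in (iii) is a linear combination of such products.
\end{proof}

The next lemma bounds sums over pairs of copies. It does not assume that the $B_i$ are independent or that they form a martingale.

\begin{lemma}\label{lem:variance}
For $i\neq j$, let $K_{ij}$ and $Q_{ij}$ be fixed matrices with $\|K_{ij}\|_\opn\leq\alpha$ and $\|Q_{ij}\|_2\leq\beta$. Let
\begin{align}
g_{ij}:=\tr\left[D_i\,\rho_i^{1/2}K_{ij}\,\rho_j^{1/2}D_j\,Q_{ij}\right],\qquad Z:=\sum_{i\neq j}g_{ij}.
\end{align}
Then $\E[Z]=0$ and $\E|Z|^2\leq64n^2\alpha^2\beta^2$. Consequently, $|\E[tZ]|\leq4n\alpha\beta$.
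\end{lemma}

\begin{proof}
Lemma~\ref{lem:rules}(iii) gives $\E[g_{ij}]=0$. For an unordered pair $e=\{i,j\}$, put $g_e:=g_{ij}+g_{ji}$. The same lemma gives $\E[g_e\overline{g_{e'}}]=0$ when $e$ and $e'$ are disjoint. Therefore
\begin{align}\label{eq:stars}
\sum_i\E\Big|\sum_{e\ni i}g_e\Big|^2=\sum_{e,e'}|e\cap e'|\,\E[g_e\overline{g_{e'}}]=\E|Z|^2+\sum_e\E|g_e|^2\geq\E|Z|^2 .
\end{align}

Fix $i$, and write
\begin{align}
\sum_{j\neq i}g_{ij}=\tr[D_i\rho_i^{1/2}Y],\qquad Y:=\sum_{j\neq i}Y_j,\qquad Y_j:=K_{ij}\rho_j^{1/2}D_jQ_{ij}.
\end{align}
The Cauchy--Schwarz inequality gives
\begin{align}
|\tr[B_i\rho_i^{1/2}Y]|^2\leq\tr[B_i\rho_i]\tr[B_iY^\dagger Y]=\tr[B_iY^\dagger Y],\qquad|\tr[\rho_i^{1/2}Y]|^2\leq\tr[Y^\dagger Y].
\end{align}
Hence, for every outcome,
\begin{align}\label{eq:linearize}
\Big|\sum_{j\neq i}g_{ij}\Big|^2\leq2\tr[(B_i+\id)Y^\dagger Y]=2\sum_{j,k\neq i}\tr[(B_i+\id)Y_j^\dagger Y_k].
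\end{align}
A term with $j\neq k$ is affine in each of $B_i$, $B_j$ and $B_k$, and vanishes at $B_j=\id$. Its mean is therefore zero. For $j=k$, Lemma~\ref{lem:rules}(i) gives
\begin{align}
D_j\rho_jD_j\leq2B_j\rho_jB_j+2\rho_j\leq2(B_j+\id),\quad\text{so}\quad Y_j^\dagger Y_j\leq2\alpha^2Q_{ij}^\dagger(B_j+\id)Q_{ij}.
\end{align}
Since $B_i+\id\geq0$, we may insert this into \eqref{eq:linearize}. Applying Lemma~\ref{lem:rules}(iii) once more,
\begin{align}\label{eq:row}
\E\Big|\sum_{j\neq i}g_{ij}\Big|^2\leq4\alpha^2\sum_{j\neq i}\E\tr\left[(B_i+\id)Q_{ij}^\dagger(B_j+\id)Q_{ij}\right]\leq16n\alpha^2\beta^2 .
\end{align}

The conjugate $\overline{g_{ji}}=\tr[D_i\rho_i^{1/2}K_{ji}^\dagger\rho_j^{1/2}D_jQ_{ji}^\dagger]$ has the same form as $g_{ij}$, so \eqref{eq:row} also holds for $\sum_{j\neq i}g_{ji}$. Each of the $n$ terms on the left of \eqref{eq:stars} is thus at most $64n\alpha^2\beta^2$, which proves the bound on $\E|Z|^2$. Finally, $|\E[tZ]|=|\E[(t-\frac12)Z]|\leq\frac12\E|Z|\leq4n\alpha\beta$.
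\end{proof}

\subsection{Using Invariance}

Differentiating the invariance of $T$ at the identity shows that
\begin{align}\label{eq:invariance}
\sum_{j=1}^n\tr\left[T(X_1\otimes\dots\otimes[H,X_j]\otimes\dots\otimes X_n)\right]=0
\end{align}
for all matrices $X_1,\dots,X_n$ and all anti-Hermitian $H$. By linearity, this holds for every complex matrix $H$. We use it to replace a term on one copy by terms on two copies, gaining a factor $d$.

\begin{lemma}[Integration by parts]\label{lem:parts}
For every $i$ and every traceless matrix $X$,
\begin{align}
d\,\Phi_i(X)=\Phi_i([X,\rho_i])-\sum_{j\neq i}\E\big[t\tr[XD_i[\rho_j,D_j]]\big].
\end{align}
\end{lemma}

\begin{proof}
Let $E_{ab}:=|a\rangle\langle b|$. Then
\begin{align}
\sum_{a,b=1}^d[E_{ab},E_{ba}X]=dX-\tr[X]\id=dX .
\end{align}
Apply \eqref{eq:invariance} with $H=E_{ab}$, $X_i=E_{ba}X$, and $X_j=\rho_j$ for $j\neq i$. Summing over $a$ and $b$ gives
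\begin{align}
d\,\Phi_i(X)=-\sum_{j\neq i}\sum_{a,b}\Phi_{ij}(E_{ba}X,[E_{ab},\rho_j]).
\end{align}
We have $\tr[B_iE_{ba}X]=(XB_i)_{ab}$ and $\tr[B_j[E_{ab},\rho_j]]=([\rho_j,B_j])_{ba}$. By Lemma~\ref{lem:rules}(ii),
\begin{align}
d\,\Phi_i(X)=-\sum_{j\neq i}\E\big[t\tr[XB_i[\rho_j,B_j]]\big].
\end{align}
Now substitute $B_i=D_i+\id$. Since $[\rho_j,B_j]=[\rho_j,D_j]$, the part containing $D_i$ is the sum in the statement. The remaining part is
\begin{align}
-\sum_{j\neq i}\E\big[t\tr[B_j[X,\rho_j]]\big]=-\sum_{j\neq i}\Phi_j([X,\rho_j])=\Phi_i([X,\rho_i]),
\end{align}
where the last step is \eqref{eq:invariance} with $H=X$ and $X_j=\rho_j$ for all $j$.
\end{proof}

\subsection{Combining the Two}

Lemma~\ref{lem:variance} needs square roots of the states next to $D_i$ and $D_j$. We provide them by splitting $\Delta_i$ into two non-Hermitian parts.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
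Let $S_i:=\int_0^\infty e^{-s\rho_i}\Delta_ie^{-s\rho_i}\,\mathrm{d}s$, the Hermitian solution of $S_i\rho_i+\rho_iS_i=\Delta_i$, and put $X_i:=S_i\rho_i$. Then $X_i+X_i^\dagger=\Delta_i$ and $\tr[X_i]=\frac12\tr[\Delta_i]=0$. We claim that
\begin{align}\label{eq:sld}
\|X_i\|_2\leq\delta\sqrt d\quad\text{and}\quad\|\rho_i^{1/2}S_i\rho_i^{1/2}\|_\opn\leq\frac\delta2 .
\end{align}
In an eigenbasis of $\rho_i$ with eigenvalues $\lambda_a$, the entries of $X_i$ are $(\Delta_i)_{ab}\lambda_b/(\lambda_a+\lambda_b)$. Hence $\|X_i\|_2\leq\|\Delta_i\|_2\leq\delta\sqrt d$. Inserting $\pm\Delta_i\leq\delta\id$ into the integral gives $\pm S_i\leq\frac\delta2\rho_i^{-1}$, which is the second bound. The hypothesis on the states gives $\kappa\geq1$ and $\|\rho_i^{-1/2}\rho_j^{1/2}\|_\opn\leq\sqrt\kappa$.

Apply Lemma~\ref{lem:parts} to each $X_i$ and expand the commutator $[\rho_j,D_j]$. This gives
\begin{align}\label{eq:three}
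d\sum_i\Phi_i(X_i)=\sum_i\Phi_i([X_i,\rho_i])-\E[tZ_1]+\E[tZ_2],
\end{align}
where
\begin{align}
Z_1:=\sum_{i\neq j}\tr[D_i\rho_jD_jX_i],\qquad Z_2:=\sum_{i\neq j}\tr[D_j\rho_jS_i\rho_iD_i].
\end{align}
We bound the three terms in \eqref{eq:three}.
\begin{enumerate}
\item Since $\|[X_i,\rho_i]\|_1\leq2\|X_i\|_2\|\rho_i\|_2\leq2\delta\sqrt d$, the first has modulus at most $2n\delta\sqrt d$.
\item The sum $Z_1$ has the form in Lemma~\ref{lem:variance}, with $K_{ij}=\rho_i^{-1/2}\rho_j^{1/2}$ and $Q_{ij}=X_i$. Taking $\alpha=\sqrt\kappa$ and $\beta=\delta\sqrt d$ gives $|\E[tZ_1]|\leq4n\delta\sqrt{\kappa d}$.
\item The sum $Z_2$ has the same form with the indices exchanged, where
\begin{align}
K_{ji}=\big(\rho_j^{1/2}\rho_i^{-1/2}\big)\big(\rho_i^{1/2}S_i\rho_i^{1/2}\big),\qquad Q_{ji}=\id .
\end{align}
By \eqref{eq:sld} we may take $\alpha=\delta\sqrt\kappa/2$ and $\beta=\sqrt d$, which gives $|\E[tZ_2]|\leq2n\delta\sqrt{\kappa d}$.
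\end{enumerate}
Thus $|\sum_i\Phi_i(X_i)|\leq8n\delta\sqrt{\kappa/d}$. The lemma follows because $\Phi_i(\Delta_i)=2\operatorname{Re}\Phi_i(X_i)$.
\end{proof}

\section{Spectral Problems}

We first apply Lemma~\ref{lem:main} with all copies in the same state.

\begin{lemma}\label{lem:lipschitz}
Let $T$ be an invariant separable test on $N$ copies. For all states $\rho$ and $\sigma$,
\begin{align}
\left|\tr[T\rho^{\otimes N}]-\tr[T\sigma^{\otimes N}]\right|\leq\frac{16N}{\sqrt d}\,\|\rho-\sigma\|_\opn .
\end{align}
\end{lemma}

\begin{proof}
By continuity, we may assume that both states have full rank. Let $\rho(s):=(1-s)\rho+s\sigma$. The derivative of $\tr[T\rho(s)^{\otimes N}]$ is $\sum_i\Phi_i(\sigma-\rho)$, with every $\rho_i$ equal to $\rho(s)$. Apply Lemma~\ref{lem:main} with $\kappa=1$ and integrate over $s\in[0,1]$.
\end{proof}

\thmspectral*

\begin{proof}
Let $T$ be the twirl of a separable test that solves the problem with $N$ copies. For $\rho\in\cP$ and $\sigma\in\cF$, Lemma~\ref{lem:lipschitz} gives $1/3\leq16N\|\rho-\sigma\|_\opn/\sqrt d$. Taking the infimum proves the lower bound.

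By \eqref{eq:learn} and Markov's inequality, $O(d/\delta^2)$ outcomes of the uniform POVM give $\|\hat\rho-\rho\|_\opn\leq\delta/3$ with probability at least $2/3$. The tester accepts if $\hat\rho$ is within $\delta/2$ of $\cP$ in operator norm.
\end{proof}

For example, consider testing whether a state has rank at most $r\leq d/2$, or has weight at least $\eps\leq1/2$ outside its $r$ largest eigenvalues. Starting from a flat spectrum of rank $r$ and moving weight $\eps$ evenly onto $r$ new eigenvalues shows that $\delta\leq\eps/r$. Separable protocols therefore need $\Omega(r\sqrt d/\eps)$ copies.

\thmcanonical*

\begin{proof}
Compute $\hat\rho$ as in \eqref{eq:learn}, and output a sample from $P_{\hat\rho}$ by simulating the protocol classically. The probability that $P_\rho$ assigns to a set of outputs is $\tr[T\rho^{\otimes N}]$, where $T$ is the twirl of the corresponding effect. The simulation assigns it probability $\E\tr[T\hat\rho^{\otimes N}]$. By Lemma~\ref{lem:lipschitz} and \eqref{eq:learn}, these differ by at most
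\begin{equation*}
\frac{16N}{\sqrt d}\,\E\|\hat\rho-\rho\|_\opn=O\left(\frac{N}{\sqrt M}\right).\qedhere
\end{equation*}
\end{proof}

\section{Equivalence Testing}

Here we compare a pair of states with two copies of its midpoint.

\begin{lemma}\label{lem:midpoint}
Let $T$ be an invariant separable test on $2N$ copies, and let $f(\rho,\sigma):=\tr[T(\rho^{\otimes N}\otimes\sigma^{\otimes N})]$. For all states $\rho,\sigma$ and $\tau:=(\rho+\sigma)/2$,
\begin{align}
|f(\rho,\sigma)-f(\tau,\tau)|\leq\frac{46N}{\sqrt d}\,\|\rho-\sigma\|_\opn .
\end{align}
\end{lemma}

\begin{proof}
We may again assume that both states have full rank. For $s\in(0,1/2]$, let
\begin{align}
\rho(s):=(1-s)\rho+s\sigma,\qquad\sigma(s):=(1-s)\sigma+s\rho .
\end{align}
Both lie between $s(\rho+\sigma)$ and $\rho+\sigma$. Lemma~\ref{lem:main} therefore applies to the derivative of $f(\rho(s),\sigma(s))$, with $n=2N$, $\kappa=1/s$ and $\Delta_i=\pm(\sigma-\rho)$. Integrating gives
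\begin{equation*}
|f(\rho,\sigma)-f(\tau,\tau)|\leq\frac{32N}{\sqrt d}\|\rho-\sigma\|_\opn\int_0^{1/2}\frac{\mathrm{d}s}{\sqrt s}=\frac{32\sqrt2\,N}{\sqrt d}\|\rho-\sigma\|_\opn .\qedhere
\end{equation*}
\end{proof}

\thmequiv*

\begin{proof}
The twirl of a successful separable test satisfies $f(\tau,\tau)\geq2/3$ for every $\tau$, and $f(\rho,\sigma)\leq1/3$ on $\cF$. Lemma~\ref{lem:midpoint} gives $1/3\leq46N\delta/\sqrt d$.

Every pair in $\cF$ has $\|\rho-\sigma\|_2\geq\|\rho-\sigma\|_\opn\geq\delta$, so the upper bound follows from Lemma~\ref{lem:ltwo}. Finally, by \eqref{eq:learn}, $O(d/\delta^2)=O(\Nsep^2)$ outcomes of the uniform POVM give $\|\hat\rho-\rho\|_\opn<\delta$ with probability at least $2/3$. In that case $(\rho,\hat\rho)\notin\cF$.
\end{proof}

\begin{remark}\label{rem:pairs}
Lemma~\ref{lem:midpoint} does not extend to a comparison between two arbitrary pairs. Let $\sigma=\proj u$, and let $\rho$ be either $\id/d$ or $(\id-\proj u)/(d-1)$. These choices are at distance $1/d$ in operator norm, so such an extension would give a lower bound of order $d^{3/2}$. Yet $O(d)$ copies suffice: learn $u$ to constant accuracy from $\sigma$, and then measure the projection onto the estimate on $\rho$.
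\end{remark}

\section{Optimality of our Bounds}\label{sec:optimal}

We now give the examples showing that neither the lower bound nor the exponent can be improved.

\thmoptimal*

\subsection{Purity Testing}

\begin{lemma}\label{lem:puritytest}
For $\eps\in(0,1/2]$, adaptive measurements on $O(\sqrt d/\eps)$ copies distinguish pure states from states with $\|\rho\|_\opn\leq1-\eps$.
\end{lemma}

\begin{proof}
In the second case $\tr[\rho^2]\leq1-\eps$, so for $\eps\geq1/\sqrt d$ the claim follows from Lemma~\ref{lem:purityest}. Assume that $\eps<1/\sqrt d$. Let $n:=\lceil K\sqrt d/\eps\rceil\geq Kd$ for a large constant $K$.

In the first round, compute $\hat\rho$ from $n$ copies and let $v$ be a top eigenvector. Define
\begin{align}
\Pi:=\id-\proj v,\qquad m:=\tr[\Pi\rho],\qquad b:=\Pi\rho v,\qquad q:=m(1-m)-\|b\|^2 .
\end{align}
Since $\langle v|\rho^2|v\rangle=(1-m)^2+\|b\|^2$, we have $q=\langle v|\rho-\rho^2|v\rangle\geq0$. In particular, $\|b\|^2\leq m$. If $\rho$ is pure then $q=0$, and if $\|\rho\|_\opn\leq1-\eps$ then $q\geq\eps(1-m)$. By \eqref{eq:learn} and Fact~\ref{fact:eigenvector}, there is a universal $c_1\geq100$ such that a pure state has $m\leq m_0:=c_1d/n$ with probability at least $0.99$. We take $K\geq8c_1$, so that $4m_0\leq1/2$.

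In the second round, measure $\{\Pi,\id-\Pi\}$ on $n$ copies and let $\hat m$ be the frequency of $\Pi$. Also form two independent estimates $G_1,G_2$ as in Lemma~\ref{lem:uniform}, each from $n$ copies. Put
\begin{align}
\hat b_k:=\Pi G_kv,\qquad\hat q:=\hat m(1-\hat m)-\operatorname{Re}\langle\hat b_1|\hat b_2\rangle .
\end{align}
Accept if $\hat m\leq2m_0$ and $\hat q\leq\eps/4$.

Condition on $v$. We have $\operatorname{Var}(\hat m)\leq m/n$ and $nm_0\geq100$. By Chebyshev's inequality, the first condition holds with probability at least $0.99$ if $m\leq m_0$, and fails with probability at least $0.99$ if $m\geq4m_0$. It remains to analyze $\hat q$ when $m\leq4m_0$, in which case $q=0$ or $q\geq\eps/2$.

View $\hat b_k$ as a vector in $\mathbb{R}^{2d}$ with mean $b$ and covariance $\Sigma$. Applying Lemma~\ref{lem:uniform} to $O=\frac12(|y\rangle\langle v|+|v\rangle\langle y|)$, for unit vectors $y\perp v$, gives $\|\Sigma\|_\opn\leq2/n$. Therefore $\operatorname{Re}\langle\hat b_1|\hat b_2\rangle$ has mean $\|b\|^2$ and variance $2b^{\mathsf T}\Sigma b+\tr[\Sigma^2]\leq4m/n+8d/n^2$. As $x\mapsto x(1-x)$ is $1$-Lipschitz on $[0,1]$,
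\begin{align}
\E(\hat q-q)^2\leq\frac{10m}{n}+\frac{16d}{n^2}\leq(40c_1+16)\frac{\eps^2}{K^2}.
\end{align}
For large $K$, we get $|\hat q-q|<\eps/4$ with probability at least $0.99$. A union bound completes the proof.
\end{proof}

\subsection{Non-adaptive Lower Bounds}

We use the following standard argument, here and in Section~\ref{sec:indep}.

\begin{lemma}\label{lem:nonadaptive}
Let $(\rho,\rho')$ be a random pair of states in dimension $k$. Suppose that for every unit vector $\psi$,
\begin{align}
\E\left[\frac{\langle\psi|\rho'-\rho|\psi\rangle^2}{\langle\psi|\rho|\psi\rangle}\right]\leq\eta .
\end{align}
Consider a non-adaptive tester that, for every realization of the pair, accepts $\rho$ and rejects $\rho'$ with probability at least $2/3$. It uses at least $2/(9k\eta)$ copies. This remains true if, in both cases, it may also measure any number of additional copies of $\rho$ non-adaptively.
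\end{lemma}

\begin{proof}
Suppose that the tester uses $M$ copies, and fix its random seed. Refine each POVM into weighted rank-one projections, whose weights sum to $k$. For each copy, the $\chi^2$-divergence of the outcome distribution under $\rho'$ from that under $\rho$ then has mean at most $k\eta$. The relative entropy is at most the $\chi^2$-divergence, and it is additive because the outcomes are independent given the pair. The additional copies contribute zero. By the Pinsker and Jensen inequalities, the total variation distance averaged over the pair and the seed is at most $\sqrt{Mk\eta/2}$. This must be at least $1/3$.
\end{proof}

For a unit vector $w\in\mathbb{C}^3$ and $s\in[0,1/6]$, let
\begin{align}
\omega_{w,s}:=(1-s)\frac{\id-\proj w}{2}+s\proj w .
\end{align}
We record two properties of these states. First, the smallest eigenvalue $s$ is separated from the others by at least $1/4$. By \eqref{eq:learn} and Fact~\ref{fact:eigenvector}, for any $\eps\in(0,1)$, $O(1/\eps)$ copies give a unit vector $\hat w$ with
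\begin{align}\label{eq:findw}
1-|\langle\hat w|w\rangle|^2\leq\eps/100
\end{align}
with probability at least $0.99$. Second, for Haar-random $w$ and every fixed qutrit state $\xi$,
\begin{align}\label{eq:inverse}
\E\left[\frac{1}{1-\langle w|\xi|w\rangle}\right]\leq2 .
\end{align}
For pure $\xi$ this is an equality, because the overlap has density $2(1-x)$ on $[0,1]$. The general case follows by convexity. The corresponding integral diverges for a qubit, which is why we use a qutrit.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We begin with spectral problems. For (i), take the problem in Lemma~\ref{lem:puritytest} with $\eps=\delta$. Its gap is at least $\delta$ by Weyl's inequality, and the spectrum $(1-\delta,\delta,0,\dots,0)$ attains this value.

For (ii), let $\cP$ consist of the states $\omega_{w,0}$ and $\cF$ of the states $\omega_{w,\delta}$. The gap is again $\delta$. An adaptive tester finds $\hat w$ as in \eqref{eq:findw} with $\eps=\delta$, and then measures $\proj{\hat w}$. This outcome has probability at most $\delta/200$ on $\cP$ and at least $\delta$ on $\cF$, so $O(1/\delta)$ copies suffice. For the lower bound, take $(\rho,\rho')=(\omega_{w,0},\omega_{w,\delta})$ with $w$ Haar-random. We have $\|\rho'-\rho\|_\opn=\delta$ and $\langle\psi|\rho|\psi\rangle=(1-|\langle\psi|w\rangle|^2)/2$. By \eqref{eq:inverse}, Lemma~\ref{lem:nonadaptive} applies with $\eta=4\delta^2$ and gives $\Nna=\Omega(1/\delta^2)$.

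From either spectral problem we obtain an equivalence problem with the same gap, by declaring the pairs in $\cP\times\cF$ to be far. To solve it, run the spectral tester a large constant number of times on each state, and reject if the two acceptance frequencies differ by more than $1/6$. The underlying probabilities agree when $\rho=\sigma$, and differ by at least $1/3$ on far pairs. In (ii), the lower bound carries over by the last sentence of Lemma~\ref{lem:nonadaptive}, applied to the inputs $(\omega_{w,0},\omega_{w,0})$ and $(\omega_{w,0},\omega_{w,\delta})$.
\end{proof}

\begin{remark}
The bound $\Nun=O(\Nsep^2)$ is also attained at constant gap as $d$ grows. Distinguishing pure states from $\id/d$ has $\Nna=O(\sqrt d)$ by Lemma~\ref{lem:purityest}. Let $x$ be the squared overlap of two independent Haar-random unit vectors, so that $\E[x^j]\leq j!/d^j$. For $M<d$ outcomes of the uniform POVM, the $\chi^2$-divergence between a Haar-random pure state and $\id/d$ is
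\begin{align}
\E\left[\left(\frac{d(1+x)}{d+1}\right)^M\right]-1\leq\E[e^{Mx}]-1\leq\frac{M}{d-M}.
\end{align}
Hence $\Nun=\Omega(d)$.
\end{remark}

\section{Independence Testing}\label{sec:indep}

We finish by showing that invariance under local unitaries allows a larger advantage.

\thmindep*

For a traceless Hermitian unitary $R$ on $\mathbb{C}^d$, let $\sigma_\pm:=(\id\pm R/2)/d$, so that $\tr[R\sigma_\pm]=\pm1/2$. Let $\cF$ consist of the states
\begin{align}
\rho'_{w,R}:=(1-\eps)\frac{\id-\proj w}{2}\otimes\sigma_++\eps\proj w\otimes\sigma_- .
\end{align}
These states are not products, and they form a single orbit under local unitaries. Their marginals are $\omega_{w,\eps}$ on the first system $A$, and $(\id+(\frac12-\eps)R)/d$ on the second system $C$.

\subsection{Adaptive Upper Bound}

The first round estimates the marginals. With $O(1/\eps)$ copies we compute $\hat w$ as in \eqref{eq:findw}. With $O(d^3)$ copies and \eqref{eq:learn}, we estimate the marginal on $C$ to within $1/(60d)$ in operator norm, with probability at least $0.99$. Let $\hat R$ be a traceless Hermitian unitary for which $(\id+(\frac12-\eps)\hat R)/d$ is closest to this estimate. Since $\frac12-\eps\geq\frac13$, the triangle inequality gives $\|\hat R-R\|_\opn\leq1/10$ on inputs from $\cF$.

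The second round uses $\lceil K/\eps\rceil$ copies, for a large constant $K$. On each, measure $\{\proj{\hat w},\id-\proj{\hat w}\}$ on $A$ and the observable $\hat R$ on $C$. Divide the copies into two groups according to the outcome on $A$. Reject if both groups have size at least $K/2$ and their empirical means of $\hat R$ differ by more than $1/2$.

For a product state, the outcomes on $C$ are i.i.d.\ and independent of the grouping, whatever happened in the first round. By Chebyshev's inequality, the tester rejects with probability $O(1/K)$.

For an input in $\cF$, suppose that the first round succeeded, and let $y:=1-|\langle\hat w|w\rangle|^2\leq\eps/100$. The outcome $\hat w$ has probability $(1-\eps)y/2+\eps(1-y)\in[\eps,1.005\eps]$. Given this outcome, the state on $C$ is a mixture of $\sigma_+$ and $\sigma_-$ with weight at least $0.99$ on $\sigma_-$. Given the other outcome, the weight on $\sigma_-$ is at most $\eps y/0.8\leq0.01$. The two conditional means of $\hat R$ therefore differ by at least $2(0.49-0.1)=0.78$, and the tester rejects with probability $1-O(1/K)$. This proves $\Nad=O(d^3+1/\eps)$.

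\subsection{Non-adaptive Lower Bound}

Choose $w$ and $R$ independently from their unitarily invariant distributions. We compare $\rho':=\rho'_{w,R}$ with the product state $\rho:=\omega_{w,\eps}\otimes\sigma_+$. They satisfy
\begin{align}
\rho'-\rho=-\frac\eps d\,\proj w\otimes R,\qquad\rho\geq\frac1{5d}\,(\id-\proj w)\otimes\id .
\end{align}
Fix a unit vector $\psi\in\mathbb{C}^3\otimes\mathbb{C}^d$ with marginal $\xi$ on $A$, and let $\phi:=(\langle w|\otimes\id)\psi$. The second moment of the Haar measure gives
\begin{align}
\E_R\langle\phi|R|\phi\rangle^2=\|\phi\|^4\,\frac{\tr[R]^2+\tr[R^2]}{d(d+1)}\leq\frac1d .
\end{align}
Averaging over $R$ first and then using \eqref{eq:inverse}, we obtain
\begin{align}
\E\left[\frac{\langle\psi|\rho'-\rho|\psi\rangle^2}{\langle\psi|\rho|\psi\rangle}\right]\leq\frac{\eps^2}{d^3}\,\E_w\left[\frac{5d}{1-\langle w|\xi|w\rangle}\right]\leq\frac{10\eps^2}{d^2}.
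\end{align}
Lemma~\ref{lem:nonadaptive} with $k=3d$ now gives $\Nna\geq d/(135\eps^2)$. This completes the proof of Theorem~\ref{thm:indep}.\qed

\end{document}
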